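# On the exact oracle complexity of nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact oracle complexity of several classes of nonconvex problems. Finding an $\varepsilon$-stationary point of an $m$-weakly convex function with initial gap $\Delta$ takes $(8/\pi^2+o(1))\,m\Delta/\varepsilon^2$ calls to a proximal oracle. For first-order methods on functions with curvature in $[-m,L]$, the coefficient of $L\Delta/\varepsilon^2$ tends to the same constant as $m/L\to\infty$, and lies between $0.5$ and $0.737$ when $m=L$. Under the descent lemma and the Polyak–Łojasiewicz inequality, the minimax risk after $N$ first-order calls is exactly $\cos^{2N}\big(\frac\pi2\sqrt{\mu/L}\big)\Delta$, for every $N$ and every condition number. It is attained by the gradient method with a constant step. The lower bounds come from zero-chain functions built on arcs of involutes and epicycloids, and the upper bounds from a lemma showing that these arcs are extremal.

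**Keywords:** Nonconvex functions, weakly convex functions, Polyak–Łojasiewicz inequality, oracle complexity, optimal methods.

## 1 Introduction

We consider deterministic black-box methods for the problem
$$f^*=\inf_{x\in\mathbb R^d}f(x),$$
where $f$ need not be convex and the starting point satisfies $f(x_0)-f^*\le\Delta$.

For $m,L>0$, let $\mathcal F_{m,L}$ be the class of functions for which $f+\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, the norm being Euclidean. Thus $\mathcal F_{L,L}$ consists of the functions with $L$-Lipschitz gradient. We allow one of the two parameters to be infinite. The class $\mathcal F_{\infty,L}$ consists of the differentiable functions satisfying the *descent lemma*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$
The class $\mathcal F_{m,\infty}$ consists of the proper closed *$m$-weakly convex* functions, those for which $f+\frac m2\|\cdot\|^2$ is convex. For such functions, $\|\nabla f(x)\|$ stands for the distance from $0$ to $\partial f(x):=\partial(f+\frac m2\|\cdot\|^2)(x)-mx$.

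Two classical guarantees for the gradient method with step $1/L$ follow from the descent lemma. The method finds a point with $\|\nabla f\|^2\le 2L\Delta/(N+1)$. It also attains $f(x_N)-f^*\le(1-\mu/L)^N\Delta$ whenever the Polyak–Łojasiewicz inequality
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*),\qquad x\in\mathbb R^d, \tag{PL}$$
holds [11, 16]. We assume $0<\mu<L$ throughout.

Performance estimation has improved both guarantees. On $\mathcal F_{L,L}$, a longer step reduces the leading constant in the first from $2$ to $3\sqrt3/4\approx1.299$ [1]; see [18] for general $m$. Numerically optimized fixed-step methods do slightly better [7]. The second guarantee was sharpened in [2, 19]. How far can such improvements go?

We pose this question in the framework of Nemirovsky and Yudin [15]. A method $A\in\mathcal A_N$ knows $x_0$ and the class parameters, makes at most $N$ calls to an oracle returning $(f(x),\nabla f(x))$, and outputs a point $A(f,x_0)$. Define
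$$\mathscr G_{m,L}(N):=\inf_{A\in\mathcal A_N}\sup\|\nabla f(A(f,x_0))\|^2,\qquad
\mathscr R_{m,L,\mu}(N):=\inf_{A\in\mathcal A_N}\sup\big(f(A(f,x_0))-f^*\big).$$
The suprema range over all dimensions, all $f\in\mathcal F_{m,L}$, and all $x_0$ with $f(x_0)-f^*\le\Delta$. In the second, $f$ must also satisfy (PL).

For $m<\infty$ we also consider the *proximal oracle*. Given $x$ and a step $0<\lambda<1/m$ chosen by the method, it returns the minimizer $c$ of $f(\cdot)+\frac1{2\lambda}\|\cdot-x\|^2$ and the value $f(c)$. First-order calls remain available when $L<\infty$. We denote the corresponding quantities by $\mathscr G^{\rm prox}$ and $\mathscr R^{\rm prox}$.

For convex problems, several minimax risks are known exactly. See [8, 12] for the smooth convex case and [9, 10, 20] for the strongly convex case. Drori and Taylor [10] allow negative curvature in their zero-chain construction, but do not obtain a lower bound on the gradient norm over the subspace that a method can reach. They leave open both this question and the extension of their results to weakly convex functions.

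The known nonconvex lower bounds identify only the order of the complexity. Carmon et al. [6] proved that $\mathscr G_{L,L}(N)=\Omega(L\Delta/N)$. With the estimates in [3], their constant is $1/1824$, more than two thousand times smaller than the upper bound. Under (PL), Yue, Fang and Lin [21] proved that $\Omega(\frac L\mu\log\frac1\varepsilon)$ calls are needed. The order for nonsmooth weakly convex functions with a subgradient oracle is treated in [14].

### 1.1 Contribution

Throughout, let
$$\rho:=(1/m+1/L)^{-1}.$$

1. We find the exact leading constant for computing stationary points with a proximal oracle. For all $m<\infty$ and $L\le\infty$,
$$\mathscr G^{\rm prox}_{m,L}(N)=\Big(\frac8{\pi^2}+o(1)\Big)\frac{\rho\Delta}N .$$

2. For first-order methods and finite $m,L$, we show that the constant multiplying $L\Delta/N$ lies between $\frac8{\pi^2}\frac m{m+L}$ and $\frac8{\pi^2}$. For functions with Lipschitz gradient we prove
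$$\frac{L\Delta}{2N+3}\le\mathscr G_{L,L}(N)\le(0.737+o(1))\frac{L\Delta}N .$$
This improves both known bounds, but a gap of a factor below $1.48$ remains.

3. We find the exact minimax risk under (PL) and the descent lemma. For every $N$,
$$\mathscr R_{\infty,L,\mu}(N)=\cos^{2N}\Big(\frac\pi2\sqrt{\frac\mu L}\Big)\Delta .$$
The gradient method with step $\sin\big(\frac\pi2\sqrt{\mu/L}\big)/\sqrt{\mu L}$ attains this value, so it is exactly optimal among deterministic first-order methods. We also find the optimal linear rate of proximal methods under (PL).

The upper bounds hold in every dimension, and the lower bounds in every dimension $d\ge2N+3$.

## 2 Preliminaries

### 2.1 Envelopes and descent curves

The Moreau envelope of $f$ is $f_\lambda(x):=\min_c\{f(c)+\frac1{2\lambda}\|x-c\|^2\}$. We use the following standard facts [13, 17].

**Proposition 1.** *Let $f\in\mathcal F_{m,L}$ with $m<\infty$, and let $0<\lambda<1/m$. The minimizer $c$ defining $f_\lambda(x)$ is unique, and*
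$$\nabla f_\lambda(x)=\frac{x-c}\lambda\in\partial f(c),\qquad f_\lambda(x)=f(c)+\frac\lambda2\|\nabla f_\lambda(x)\|^2 .$$
*Moreover, $f_\lambda\le f$, $\inf f_\lambda=\inf f$, and $(f_\lambda)_{\lambda'}=f_{\lambda+\lambda'}$ when $\lambda+\lambda'<1/m$. Finally, $f_\lambda\in\mathcal F_{m_\lambda,L_\lambda}$, where*
$$1/m_\lambda=1/m-\lambda,\qquad 1/L_\lambda=1/L+\lambda .$$

The last assertion follows by taking envelopes of the paraboloids that touch $f$ at $c$ from below and from above. Note that a proximal call on $f$ is equivalent to a first-order call on $f_\lambda$.

We also need the existence of subgradient curves [4, Chapter III].

**Proposition 2.** *Let $p$ be proper, closed and weakly convex, with $\partial p(c_0)\ne\emptyset$. There is a locally Lipschitz curve $c:[0,\infty)\to\mathbb R^d$ starting at $c_0$ such that $p\circ c$ is locally absolutely continuous and, almost everywhere,*
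$$-\dot c\in\partial p(c),\qquad (p\circ c)'=-\|\dot c\|^2 .$$

### 2.2 Zero-chains and the resisting oracle

Let $e_0,e_1,\dots$ be the canonical basis, and set $V_j:=\operatorname{span}\{e_0,\dots,e_{j-1}\}$ with $V_0=\{0\}$. We follow the approach of [6, 10].

**Definition 1.** A differentiable function $F$ is a *zero-chain of length $N$* if $x\in V_j$ implies $\nabla F(x)\in V_{j+1}$ for $0\le j<N$.

For a matrix $U$ with orthonormal columns, put $F^U(x):=F(U^\top x)$. This operation preserves the class $\mathcal F_{m,L}$, the infimum and (PL). It also satisfies $\|\nabla F^U(x)\|=\|\nabla F(U^\top x)\|$ and $(F^U)_\lambda=(F_\lambda)^U$.

**Proposition 3.** *Let $F\in\mathcal F_{m,L}$ be a zero-chain of length $N$ on $\mathbb R^n$, where $n>N$, and let $d\ge n+N+1$. For every method making at most $N$ first-order calls, there is a matrix $U\in\mathbb R^{d\times n}$ with orthonormal columns such that the output $z$ on $F^U$ satisfies $U^\top z\in V_N$. The same holds for proximal methods if every $F_\lambda$ with $0<\lambda<1/m$ is also a zero-chain of length $N$.*

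*Proof.* We may assume there are exactly $N$ queries $z_0,\dots,z_{N-1}$. When $z_j$ is submitted, choose the column $u_j$ orthogonal to the earlier columns and to $z_0,\dots,z_j$. Choose the remaining columns orthogonal to all queries and to the output. Then $U^\top z_j\in V_j$, so the answ to $z_j$ depends only on $u_0,\dots,u_j$, and the construction is consistent. ∎

Replacing $F(x)$ by $aF(x/b)$ multiplies the initial gap by $a$, the parameters $m,L,\mu$ by $a/b^2$, and squared gradient norms by $a^2/b^2$. We use this rescaling to normalize our examples, all of which start at $x_0=0$.

## 3 A family of nonconvex zero-chain functions

The hard functions in [8, 9, 10] are defined by optimizing a quadratic over the convex hull of finitely many points. We use the convex hull of a curve instead. The tangents to the curve then supply a lower bound on the gradient norm at every point.

Fix $\omega\in[0,1)$ and set
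$$k:=1-\omega^2,\qquad \sigma(t):=\frac{\sin\omega t}{\omega},\qquad h:=\sigma(\pi/2),\qquad\beta:=\cos(\pi\omega/2),$$
with $\sigma(t)=t$ when $\omega=0$. Then
$$\sigma''+\sigma=k\sigma,\qquad \sigma'^2+\sigma^2=1+k\sigma^2 . \tag{1}$$
Consider the planar arc
$$\zeta(t):=\sigma'(t)(\cos t,\sin t)+\sigma(t)(\sin t,-\cos t),\qquad0\le t\le\pi/2 .$$
It is an arc of the involute of the unit circle if $\omega=0$, and of an epicycloid otherwise. It runs from $(1,0)$ to $(h,\beta)$, and by (1),
$$\zeta'=k\sigma\,(\cos t,\sin t),\qquad\|\zeta\|^2=1+k\sigma^2,\qquad\langle\zeta,(\cos t,\sin t)\rangle=\sigma'. \tag{2}$$

> **The construction.** In $\mathbb R^{N+1}$, define
> $$o_j:=h\sum_{i<j}\beta^ie_i,\qquad a_j:=o_j+\beta^je_j,\qquad 0\le j\le N.$$
> Let $a_*:=o_N+b\beta^Ne_N$, where $b=1/\omega$ if $\omega>0$ and $b=\sqrt2$ if $\omega=0$. The curve $\Gamma$ consists of the arcs
> $$t\mapsto o_j+\beta^j\big(\zeta_1(t)e_j+\zeta_2(t)e_{j+1}\big),\qquad j=0,\dots,N-1,$$
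> which join $a_j$ to $a_{j+1}$, followed by the segment $[a_N,a_*]$. Let $C:=\operatorname{conv}\Gamma$ and
> $$P(c):=\tfrac12\big(\|a_*\|^2-\|c\|^2\big)\ \text{ for }c\in C,\qquad P(c):=+\infty\ \text{ otherwise}.$$

By (2), all coordinates are nonnegative and nondecreasing along $\Gamma$. From $a_j$ onward, the coordinates $0,\dots,j-1$ are constant. In particular, $\min P=P(a_*)=0$. Clearly $P\in\mathcal F_{1,\infty}$.

The hard instances are the Moreau envelopes of $P$.

**Theorem 1.** *For $0<\eta<1$, the function $P_\eta$ is a zero-chain of length $N$ in $\mathcal F_{1/(1-\eta),\,1/\eta}$. Its minimum is $0$, and $2P_\eta(0)=\|a_*\|^2-1+1/\eta$. Furthermore:*

1. *If $\omega=0$, then $\|\nabla P_\eta(x)\|\ge1$ for all $x\in V_N$.*
2. *If $\omega>0$, then $P_\eta$ satisfies (PL) with $1/\mu=k/\omega^2+\eta$, and $P_\eta(x)\ge\beta^{2N}/(2\omega^2)$ for all $x\in V_N$.*

*Proof.* The class and the minimum are given by Proposition 1. Completing the square shows that the minimizer $c$ defining $P_\eta(x)$ is the projection of $x/(1-\eta)$ onto $C$. For $x=0$ this is $a_0=e_0$, which gives $P_\eta(0)$. Write $g=\nabla P_\eta(x)=(x-c)/\eta$.

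Let $x\in V_j$ with $j\le N$, and express $c$ as a convex combination of points of $\Gamma$. Replace each point lying beyond $a_j$ by $a_j$. The first $j$ coordinates of $c$ do not change, while the others stay nonnegative and do not increase. Hence the distance to $x/(1-\eta)$ does not increase. By uniqueness of the projection,
$$x\in V_j\quad\Longrightarrow\quad c\in\operatorname{conv}\{\text{points of }\Gamma\text{ up to }a_j\}\subset V_{j+1}. \tag{3}$$
This proves the zero-chain property.

Now let $x$ be any point for which $c\ne a_*$. The vector
$$y:=c+g=\frac{1-\eta}\eta\Big(\frac x{1-\eta}-c\Big)$$
is an outer normal to $C$ at $c$. Express $c$ as a convex combination of points of $\Gamma$ with positive weights. Let $z$ be the earliest of these points, and let $u$ be the forward unit tangent to $\Gamma$ at $z$.

Every point in the combination maximizes $\langle y,\cdot\rangle$ over $C$, so $\langle y,u\rangle\le0$. Coordinatewise, we have $c\ge z\ge0$ and $u\ge0$. Therefore
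$$\|g\|\ge\langle c-y,u\rangle\ge\langle z,u\rangle\ge 0,\qquad P(c)\le P(z). \tag{4}$$

Suppose $\omega=0$. By (2), $\langle z,u\rangle=1$ on the arcs, and $\langle z,u\rangle\ge1$ on the final segment. By (3), $c\ne a_*$ when $x\in V_N$. The first claim follows from (4).

Suppose $\omega>0$. Since $h^2=(1-\beta^2)/\omega^2$, we have $\|o_j\|^2=(1-\beta^{2j})/\omega^2$ and $\|a_*\|^2=1/\omega^2$. On the $j$-th arc, (2) gives
$$2P(z)=\beta^{2j}\Big(\frac1{\omega^2}-1-k\sigma^2\Big)=\frac k{\omega^2}\beta^{2j}\sigma'^2=\frac k{\omega^2}\langle z,u\rangle^2 .$$
The two outer expressions also agree at $a_N$. Along the final segment, the first decreases and the last increases. By (4), we get $2P(c)\le(k/\omega^2)\|g\|^2$, which also holds trivially if $c=a_*$. As $2P_\eta(x)=2P(c)+\eta\|g\|^2$, this proves (PL).

Finally, let $x\in V_N$, and let $\Pi$ be the projection onto $V_N$. Then $\|x-c\|^2\ge\|c\|^2-\|\Pi c\|^2$ and $\|\Pi c\|\le\|o_N\|$. Since $\eta<1$,
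$$2P_\eta(x)\ge\|a_*\|^2-\|c\|^2+\|x-c\|^2\ge\|a_*\|^2-\|o_N\|^2=\beta^{2N}/\omega^2 .\qquad∎$$

## 4 Lower complexity bounds on nonconvex minimization

Theorem 1 applies to all values of $\eta$ at once. It therefore gives lower bounds for proximal methods, and so for first-order methods as well.

**Theorem 2.** *Let $m,L<\infty$ and $N\ge1$. Then*
$$\mathscr G^{\rm prox}_{m,L}(N)\ge\frac{8\rho\Delta}{\pi^2N+8+4L/m},$$
*and*
$$\mathscr R^{\rm prox}_{m,L,\mu}(N)\ge\frac{\cos^{2N}(\pi\omega/2)}{1+\omega^2L/m}\,\Delta,\qquad\text{where}\quad\omega^2=\frac{1/L+1/m}{1/\mu+1/m}. \tag{5}$$

*Proof.* Normalize $\rho=1$ and take $\eta=1/L$. Then $1-\eta=1/m$ and $1/\eta-1=L/m$, so $P_\eta\in\mathcal F_{m,L}$. For $\lambda<1/m$, the envelope $(P_\eta)_\lambda=P_{\eta+\lambda}$ is a zero-chain. Hence Proposition 3 applies to proximal methods.

For the first bound, take $\omega=0$. Then $\|a_*\|^2=\pi^2N/4+2$, and the initial gap is
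$$P_\eta(0)=\frac{\pi^2N}8+1+\frac L{2m}.$$
The gradient norm is at least $1$ on $V_N$.

For the second bound, take $\omega$ as in (5). Then $k/\omega^2+\eta=1/\mu$, and the initial gap is $(1+\omega^2L/m)/(2\omega^2)$. The function value is at least $\beta^{2N}/(2\omega^2)$ on $V_N$.

In each case, rescaling the initial gap to $\Delta$ gives the claim. ∎

For $m=L$, the first bound has leading constant $4/\pi^2\approx0.405$. A simpler function gives a better constant when only first-order calls are allowed. As in [6], we bound its gradient by looking at the first link of the chain that is not saturated.

**Theorem 3.** *For all $N\ge1$, we have $\mathscr G_{L,L}(N)\ge L\Delta/(2N+3)$.*

*Proof.* Let $\varphi(t):=\max_{0\le q\le1}(qt-q^2)$. This function is convex, and $\varphi'(t)$ is the projection of $t/2$ onto $[0,1]$. For $v=(v_0,\dots,v_{N+1})$, define
$$F(v):=\tfrac12\|v\|^2-v_0-\sum_{i=0}^N\varphi(v_i+v_{i+1}).$$
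The map $v\mapsto(v_i+v_{i+1})_i$ has norm at most $2$, so the sum is convex with $2$-Lipschitz gradient. Hence $F\in\mathcal F_{1,1}$.

Put $q_i:=\varphi'(v_i+v_{i+1})$ for $0\le i\le N$, with $q_{-1}:=1$ and $q_{N+1}:=0$. The gradient of $F$ has entries
$$g_i=v_i-q_{i-1}-q_i .$$
If $v\in V_j$, then $q_i=0$ for $i\ge j$. Thus $F$ is a zero-chain.

If $v\in V_N$, then $q_N=0$, so there is a first index $i\le N$ with $q_i<1$. For this index, $q_{i-1}=1$ and $v_i+v_{i+1}\le2q_i$. It follows that
$$g_i+g_{i+1}=(v_i+v_{i+1}-2q_i)-q_{i-1}-q_{i+1}\le-1,$$
and so $\|g\|^2\ge1/2$.

Finally, $F(0)=0$. Inserting the definition of $\varphi$ and minimizing over $v$ first, we find
$$\inf F=\min_{q\in[0,1]^{N+1}}\Big(-\tfrac12-\sum_{i=0}^Nq_{i-1}q_i\Big)=-\big(N+\tfrac32\big).$$
Proposition 3 and rescaling complete the proof. ∎

## 5 Matching upper bounds

The analyses in [1, 2] use a lower bound on the gradient norm only at the iterates. It was shown in [19] that imposing (PL) at further points gives stronger inequalities. We impose the lower bound along an entire descent curve of the upper envelope [13]
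$$p(c):=\sup_z\Big\{f(z)-\frac L2\|z-c\|^2\Big\}. \tag{6}$$

The function $p$ is weakly convex, so a curve along which it decreases quickly must stay outside a growing ball. The following lemma shows that such a curve has to pass near a point determined by the gradient. The arc $\zeta$ of Section 3 gives equality in it.

**Lemma 1.** *Let $\omega\in[0,1)$ and $0<T\le\pi/2$, and define*
$$H(t):=\frac{\sigma(t)}{\sin t},\qquad r(t):=\sigma'(t)-\sigma(t)\cot t .$$
*Let $\xi:[0,T]\to\mathbb R^d$ be Lipschitz, with $\xi(t)=\xi_0+O(t^2)$ as $t\to0$ and $\xi_0\neq0$. Suppose that, almost everywhere,*
$$\|\xi'\|^2\le k\big(\|\xi\|^2-\|\xi_0\|^2\big). \tag{7}$$
*Then $\|\xi(T)-H(T)\xi_0\|\le r(T)\|\xi_0\|$.*

*Proof.* By homogeneity, assume $\|\xi_0\|=1$. By (1), $(r\sin t)'=k\sigma\sin t$. Hence $r>0$ on $(0,T]$, and $r\sim kt^2/3$ as $t\to0$. We also have
$$H'=\frac r{\sin t},\qquad r'=k\sigma-r\cot t,\qquad H^2+2Hr\cos t+r^2=1+k\sigma^2 .$$
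Set
$$w:=\xi-H\xi_0,\qquad E:=\|w\|^2-r^2,\qquad S:=\|\xi\|^2-1-k\sigma^2 .$$
Expanding $\|\xi\|^2=\|w+H\xi_0\|^2$ gives $S=E+2H(\langle w,\xi_0\rangle-r\cos t)$. Therefore
$$\begin{aligned}
E'&=2\langle w,\xi'\rangle-2k\sigma r-\frac{2r}{\sin t}\big(\langle w,\xi_0\rangle-r\cos t\big)\\
&=2\langle w,\xi'\rangle-2k\sigma r+\frac r\sigma(E-S).
\end{aligned}$$
By Young's inequality and (7),
$$2\langle w,\xi'\rangle\le\frac{k\sigma}r\|w\|^2+\frac r{k\sigma}\|\xi'\|^2\le\frac{k\sigma}r(E+r^2)+\frac r\sigma(S+k\sigma^2).$$
Combining the last two displays,
$$E'\le\Big(\frac{k\sigma}r+\frac r\sigma\Big)E=\frac{(r\sigma)'}{r\sigma}\,E .$$
Thus $E/(r\sigma)$ is nonincreasing on $(0,T]$. It tends to zero as $t\to0$, because $E=O(t^4)$ and $r\sigma\sim kt^3/3$. Hence $E(T)\le0$. ∎

### 5.1 Polyak–Łojasiewicz functions

**Theorem 4.** *Let $f\in\mathcal F_{\infty,L}$ satisfy (PL), and let $\omega=\sqrt{\mu/L}$. For every $x$,*
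$$f\Big(x-\frac{\sin(\pi\omega/2)}{\omega L}\nabla f(x)\Big)-f^*\le\cos^2(\pi\omega/2)\,\big(f(x)-f^*\big).$$

*Proof.* Normalize $L=1$ and $f^*=0$. We may assume $\nabla f(x)\ne0$, since otherwise $f(x)=0$.

The function $\psi:=\frac12\|\cdot\|^2-f$ is convex and differentiable, and (6) reads $p=\psi^*-\frac12\|\cdot\|^2$. Thus $p$ is proper, closed and weakly convex, and $p\ge f\ge0$. By conjugacy, $g\in\partial p(c)$ holds exactly when $g=\nabla f(c+g)$, and in that case $p(c)=f(c+g)-\frac12\|g\|^2$. Hence (PL) gives
$$2p(c)\le\frac k{\omega^2}\|g\|^2\qquad\text{for all }g\in\partial p(c). \tag{8}$$

Let $c_0:=x-\nabla f(x)$ and $p_0:=p(c_0)=f(x)-\frac12\|\nabla f(x)\|^2$. Consider the curve of Proposition 2 starting at $c_0$. By (8), $p$ tends to zero along this curve, and decreases strictly while it is positive. During that time, (8) also gives
$$\|\dot c\|\le-\Big(\frac{\sqrt{2k\,p(c)}}\omega\Big)'.$$
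For $0\le t\le\pi/2$, let $\gamma(t)$ be the point of the curve where $p=p_0\cos^2\omega t$. If $p_0=0$, take $\gamma\equiv c_0$. The last inequality shows that $\gamma$ is Lipschitz and
$$\|\gamma'(t)\|^2\le2kp_0\sin^2\omega t .$$

Put $\xi:=\gamma-x$, so that $\xi_0=-\nabla f(x)$. Taking $z=x$ in (6) gives
$$\|\xi(t)\|^2\ge2f(x)-2p(\gamma(t))=\|\xi_0\|^2+2p_0\sin^2\omega t .$$
So Lemma 1 applies with $T=\pi/2$, where $H=h$ and $r=\beta$. Using (6) once more,
$$f(x+h\xi_0)\le p(\gamma(\tfrac\pi2))+\tfrac12\|\xi(\tfrac\pi2)-h\xi_0\|^2\le\beta^2\big(p_0+\tfrac12\|\xi_0\|^2\big)=\beta^2f(x).\qquad∎$$

**Corollary 1.** *For all $N\ge1$ and $0<\mu<L<\infty$,*
$$\mathscr R_{\infty,L,\mu}(N)=\cos^{2N}\Big(\frac\pi2\sqrt{\frac\mu L}\Big)\Delta .$$

*Proof.* Iterating Theorem 4 gives the upper bound. For the lower bound, use $\mathcal F_{m,L}\subset\mathcal F_{\infty,L}$ and let $m\to\infty$ in (5). ∎

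*Remark 1.* On $\mathcal F_{L,L}$, Theorems 2 and 4 place the optimal linear rate between $\cos^2\big(\frac\pi2\sqrt{2\mu/(L+\mu)}\big)$ and $\cos^2\big(\frac\pi2\sqrt{\mu/L}\big)$. As $L/\mu\to\infty$, this determines the number of calls within a factor of two.

### 5.2 Stationary points

Without (PL), a steep descent curve need not exist. However, if a long gradient step makes too little progress, Lemma 1 certifies that no such curve exists. An attempt to follow one must then reach a point with a small gradient.

**Lemma 2.** *Let $f\in\mathcal F_{m,L}$ with $m,L<\infty$, and let $T\in(0,\pi/2)$ solve*
$$T\cot T=\frac L{m+L}. \tag{9}$$
*Given $x$ with $g=\nabla f(x)\ne0$, set*
$$c_0:=x-\frac gL,\qquad x^+:=x-\Big(\frac T{\rho\sin T}-\frac1m\Big)g .$$
*Let $\delta>0$. Suppose a unit-speed path $c(s)$ starting at $c_0$ satisfies $p(c(s))\le p(c_0)-\delta s$ for $0\le s\le T^2\delta/(2\rho)$. Then*
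$$f(x^+)\le f(x)-\frac{T^2\delta^2}{2\rho}.$$

*Proof.* For $c=c_0$, the concave maximand in (6) is stationary at $z=x$. Hence $p(c_0)=f(x)-\|g\|^2/(2L)$.

Let $y:=x+g/m$ and $\xi_0:=c_0-y=-g/\rho$. Weak convexity gives $f(z)\ge f(x)+\frac{\|g\|^2}{2m}-\frac m2\|z-y\|^2$. Inserting this into (6) and maximizing over $z$, we obtain
$$p(c)\ge p(c_0)+\frac\rho2\big(\|\xi_0\|^2-\|c-y\|^2\big).$$
Consequently, $\xi(t):=c(\delta t^2/(2\rho))-y$ satisfies
$$\|\xi'\|^2=\frac{\delta^2t^2}{\rho^2}\le\|\xi\|^2-\|\xi_0\|^2 .$$

Apply Lemma 1 with $\omega=0$. Here $x^+=y+H(T)\xi_0$ and $r(T)=1-T\cot T=\rho/L$. So the endpoint $\bar c$ of the path satisfies $\|\bar c-x^+\|\le\|g\|/L$. By (6),
$$f(x^+)\le p(\bar c)+\frac{\|g\|^2}{2L}\le f(x)-\frac{T^2\delta^2}{2\rho}.\qquad∎$$

This suggests the following method. The idea of exploiting a failed progress test comes from [5], where the failure reveals negative curvature. Here the test fails only once, so the cost of the ensuing search does not affect the leading constant.

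> **A long-step method with a terminal search.** Fix a target $\varepsilon>0$ and $\theta\in(0,1/4]$. Set $L':=(1+\theta)L$ and $\delta:=(1-3\theta)\varepsilon$. Let $\rho'$, $T'$ and $x^+$ be as in Lemma 2, with $L'$ in place of $L$. Put
> $$R(z,c):=\nabla f(z)-L'(z-c),\qquad J:=\Big\lceil\frac{L'+m}{\theta L}\Big\rceil .$$
>
> 1. Start from $x=x_0$. While $f(x^+)\le f(x)-T'^2\delta^2/(2\rho')$, replace $x$ by $x^+$.
> 2. Set $z=x$ and $c=x-\nabla f(x)/L'$. While $\|\nabla f(z)\|>\varepsilon$, update
> $$c\leftarrow c-\frac{\theta^2\varepsilon}{L'}\frac{\nabla f(z)}{\|\nabla f(z)\|},$$
> and then perform $J$ steps $z\leftarrow z+R(z,c)/(L'+m)$.
> 3. Output $z$.

**Theorem 5.** *Let $m,L<\infty$. On $\mathcal F_{m,L}$, the method returns a point with $\|\nabla f(z)\|\le\varepsilon$ after at most*
$$\frac{2\rho'\Delta}{T'^2(1-3\theta)^2\varepsilon^2}+2+J\Big\lceil\frac{T'^2L'}{2\rho'\theta^2}\Big\rceil$$
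*first-order calls. Consequently, with $T$ as in (9),*
$$\limsup_{N\to\infty}N\,\mathscr G_{m,L}(N)\le\frac{2\rho\Delta}{T^2}\le\frac8{\pi^2}L\Delta .$$

The proof is given in Appendix A. Together with Theorems 2 and 3, it gives the first-order bounds stated in Section 1.1. For $m=L$, equation (9) becomes $\tan T=2T$, so $T=1.1655\ldots$ and $2\rho/T^2=L/T^2<0.737\,L$.

This is consistent with the exact analyses of the gradient method in [1, 18]. Those measure the gradient at the iterates, whereas the terminal search leaves them.

For the proximal oracle, the upper and lower bounds coincide for all values of the parameters.

**Corollary 2.** *Let $m<\infty$ and $L\le\infty$, and let $\omega$ be as in (5). Then*
$$\lim_{N\to\infty}N\,\mathscr G^{\rm prox}_{m,L}(N)=\frac8{\pi^2}\rho\Delta,\qquad\lim_{N\to\infty}\mathscr R^{\rm prox}_{m,L,\mu}(N)^{1/N}=\cos^2\frac{\pi\omega}2 .$$

*Proof.* For finite $L$, Theorem 2 gives the lower bounds. They extend to $L=\infty$ by using $\mathcal F_{m,L}\subset\mathcal F_{m,\infty}$ and letting $L\to\infty$.

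For the upper bounds, fix $\lambda<1/m$ and run the method of Theorem 5 or Theorem 4 on $f_\lambda$. By Proposition 1, this function lies in $\mathcal F_{m_\lambda,L_\lambda}$ and has initial gap at most $\Delta$. If $f$ satisfies (PL), the same proposition shows that $f_\lambda$ satisfies it with $1/\mu_\lambda=1/\mu+\lambda$.

One further call at the resulting point $x$ returns a point $c$ with
$$\|\nabla f(c)\|\le\|\nabla f_\lambda(x)\|,\qquad f(c)\le f_\lambda(x).$$
Finally, $L_\lambda\to\rho$ and $\mu_\lambda/L_\lambda\to\omega^2$ as $\lambda\uparrow1/m$. ∎

Theorem 5 needs $m$ to be finite. With no lower bound on the curvature, the classical guarantee is exactly optimal.

**Proposition 4.** *For all $N\ge1$, we have $\mathscr G_{\infty,L}(N)=2L\Delta/(N+1)$.*

The proof is in Appendix B. Thus any finite lower bound on the curvature, however weak, lowers the leading constant from $2$ to at most $8/\pi^2$.

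## 6 Conclusion

We constructed nonconvex zero-chain functions whose gradient norm is controlled on the whole reachable subspace, answering a question raised in [10]. We then showed that the arcs defining these functions are extremal among descent curves. This gave
$$\mathscr G^{\rm prox}_{m,L}(N)\sim\frac8{\pi^2}\frac{\rho\Delta}N,\qquad\mathscr R_{\infty,L,\mu}(N)=\cos^{2N}\Big(\frac\pi2\sqrt{\frac\mu L}\Big)\Delta .$$

We have not determined the exact first-order constant at a fixed finite ratio $m/L$. Our bounds meet as $m/L\to\infty$, but for $m=L$ they leave the interval $[0.5,0.737]$. This already shows that the proximal oracle, whose constant there is $4/\pi^2$, is strictly stronger than the first-order oracle. We expect that closing the interval will require methods with momentum. Our lower bounds also concern deterministic methods only, and we leave the randomized constants open.

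## Appendix

### A Proof of Theorem 5

Define $p$ by (6) with $L'$ in place of $L$. The maximand is $\theta L$-strongly concave, and its gradient $R(\cdot,c)$ is $(L'+m)$-Lipschitz. It has a unique maximizer $z^*(c)$, and $p$ is continuously differentiable with $\nabla p(c)=L'(z^*(c)-c)$. Since $\|z-z^*(c)\|\le\|R(z,c)\|/(\theta L)$,
$$\|\nabla p(c)-\nabla f(z)\|=\|L'(z^*(c)-z)-R(z,c)\|\le\frac{1+2\theta}\theta\|R(z,c)\| . \tag{10}$$

We claim that $\|R(z,c)\|\le\theta^2\varepsilon$ at the start of each round of the search. Initially $R(z,c)=0$. As $c$ moves along its segment with $z$ fixed, $\|R\|$ stays at most $2\theta^2\varepsilon$. The update of $z$ is a contraction with factor $1-\theta L/(L'+m)$, and its displacement is proportional to $R$. Hence $J$ updates reduce $\|R\|$ by a factor of at least $e$, which proves the claim.

By (10), every point $c$ on the segment of a given round satisfies
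$$\|\nabla p(c)-\nabla f(z)\|\le2(1+2\theta)\theta\varepsilon\le3\theta\varepsilon ,$$
where $z$ is the iterate at the start of that round. Since $\|\nabla f(z)\|>\varepsilon$, the function $p$ decreases along the segment at rate at least $\delta$ per unit length.

Let $M:=\lceil T'^2L'/(2\rho'\theta^2)\rceil$. If the search performed $M$ rounds, its segments would form a path of length at least $T'^2\delta/(2\rho')$. Lemma 2, applied in $\mathcal F_{m,L'}$, would then show that the last test in step 1 had succeeded. This is a contradiction, so the search ends within $MJ$ calls.

Step 1 succeeds at most $2\rho'\Delta/(T'^2\delta^2)$ times. Adding the initial call and the failed test gives the stated count.

The cost of the search does not depend on $\varepsilon$. Hence
$$\limsup_{N\to\infty}N\,\mathscr G_{m,L}(N)\le\frac{2\rho'\Delta}{T'^2(1-3\theta)^2},$$
and the right-hand side tends to $2\rho\Delta/T^2$ as $\theta\to0$. Finally,
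$$\frac{\rho}{LT^2}=\frac{1-T\cot T}{T^2}=\sum_{j\ge1}\frac2{j^2\pi^2-T^2}$$
is increasing in $T$ and equals $4/\pi^2$ at $T=\pi/2$. ∎

### B Proof of Proposition 4

The gradient method with step $1/L$ satisfies $\sum_{i=0}^N\|\nabla f(x_i)\|^2\le2L\Delta$. Output the first of $x_0,\dots,x_{N-1}$ that meets the claimed bound, or $x_N$ if none does. This proves the upper bound.

For the lower bound, let $L=1$ and $x_0=0$, and treat the output as one more query. Repeated queries receive their earlier answers, so we may assume that the queries $z_0,\dots,z_N$ are distinct. When $z_j$ is submitted, choose a unit vector $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ and to $z_0,\dots,z_j$.

We construct affine functions $\ell_j$ such that $\ell_j$ is strictly the largest of them at $z_j$. Let $\ell_0(x):=\langle u_0,x\rangle$. For $j\ge1$, choose $i<j$ maximizing $\ell_i(z_j)$, and set
$$\ell_j(x):=\ell_i(x)+\langle u_j,x\rangle+\delta_j\Big\langle z_j-z_i,\ x-\frac{z_i+z_j}2\Big\rangle ,\qquad\delta_j>0.$$
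Then $\ell_j>\ell_i$ at $z_j$ and $\ell_j<\ell_i$ at $z_i$. At the other earlier queries, $\ell_j=\ell_i+O(\delta_j)$. So the required property is preserved when $\delta_j$ is small.

Answer the query $z_j$ with the value and gradient of $Q_j:=\frac12\|\cdot\|^2-\ell_j$. By orthogonality,
$$\langle\nabla Q_j(z_j),u_j\rangle=-1,\qquad\min Q_0=-\tfrac12,\qquad\min Q_j=\min Q_i-\tfrac12+O(\delta_j).$$

Let $\psi$ be the convolution of $\max_j\ell_j$ with a smooth symmetric probability density of small support. Then $f:=\frac12\|\cdot\|^2-\psi$ belongs to $\mathcal F_{\infty,1}$ and agrees with $Q_j$ near each $z_j$. It is therefore consistent with all the answers, and $\|\nabla f(z_N)\|\ge1$.

Also $f(0)\le0$. For any $\tau>0$, taking the $\delta_j$ and the support small enough gives $f^*\ge-(N+1)/2-\tau$. Rescaling and letting $\tau\to0$ completes the proof. ∎
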